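\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Why Half?\\ A Cut-and-Choose Proof of the Royalty Theorem\\ for Open Frontier Challenges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two changes to a shared solution can be worth more together than apart, or less. Who should get the
difference? Zanolini and Le proved that just one royalty from the later contributor to the earlier
cannot be gamed by breaking a change into pieces and timing them: half of the difference. We give a
simpler proof of their full theorem. A royalty cuts each interaction into two shares, and a
contributor chooses between them by going first or second. The chooser gets at least half, and more
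if the cut is uneven. This turns a system of four inequalities into a single comparison, and it
needs no payoff lemma. The same idea shows that half remains the only safe royalty when the pieces
must keep the signs of the original interactions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an open frontier challenge, contributors take turns improving one public solution, and each can
be paid for the score it adds. That pay ignores an early change whose value appears only through
later work. A royalty repairs this by sending part of the later pay back. But a royalty also invites
contributors to reshape their work and to pick the moment for each part.

Zanolini and Le~\cite[Theorem~3]{zl} settled which royalties withstand this. There is exactly one:
the earlier change receives half of each interaction. It is also the only royalty under which order
does not matter, and it pays Shapley values. We take this characterisation as their main theorem,
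since it is the one of their three theorems that singles out a rule.

An example shows why no other fraction works. Let the royalty be a quarter. Alice has a change worth
$10$, Bob has one worth $5$, and the two do not interact. Alice rewrites hers as two pieces worth $5$
each, which interact with Bob's change by $+4$ and $-4$. The rule cuts the $+4$ into $1$ for whoever
comes first and $3$ for whoever comes second, so she submits that piece after Bob. It cuts the $-4$
into $-1$ and $-3$, so she submits that piece before him. She earns $10+3-1=12$.

This is cut-and-choose. The rule cuts and Alice chooses, so any uneven cut favours her. Our proof is
this example with letters in place of numbers.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{2pt}
\item \textbf{A simpler proof} (Section~\ref{sec:main}, Appendix~\ref{app:main}). We prove every
  clause of the characterisation from the definitions, for an arbitrary royalty function. There are
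  two cases: the cut is even, or it is not.
\item \textbf{Pieces that keep their signs} (Section~\ref{sec:signs}, Appendix~\ref{app:signs}). As
  a by-product, every other royalty can be gamed even without inventing interactions of opposite
  signs. The main proof does not use this.
\end{itemize}
The model and Theorem~\ref{thm:main} are due to Zanolini and Le. Their proof is already elementary,
and Section~\ref{sec:related} says which parts of it we keep.

\section{The model}\label{sec:model}

We restate the change model of \cite[Appendix~B]{zl}.

\subsection{Changes, records and royalties}

There are finitely many \emph{changes}. Each has a direct gain $g(c)\in\R$, and each unordered pair
of distinct changes has an \emph{interaction} $h(c,d)\in\R$. A set $S$ of changes scores
\begin{equation}\label{eq:score}
p(S)=\sum_{c\in S}g(c)+\sum_{\{c,d\}\subseteq S}h(c,d).
\end{equation}
Such a $p$ is a \emph{pairwise landscape}. Every set can be built and scored exactly, so the measured
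interaction of two changes is the true $h(c,d)$.

A \emph{record} is a sequence of $n$ accepted \emph{steps}. Each step adds one or more new changes and
removes none. Write $S_k$ for the changes present after step $k$, with $S_0=\emptyset$. The
\emph{gain} of step $k$ is $p(S_k)-p(S_{k-1})$. A step is \emph{accepted} when its gain is positive
and at least a fixed margin $\delta\ge0$. Each step comes from one \emph{operator}, under any of its
identities, and that operator \emph{owns} the changes the step adds.

\begin{definition}[Follower-financed royalty rule]\label{def:rule}
Fix a price $\lambda>0$ and any function $\varphi:\R\to\R$ with $\varphi(0)=0$. Every step is paid
$\lambda$ times its gain. In addition, whenever $c$ is added by an earlier step than $d$, the owner of
$d$ transfers $\lambda\varphi(h(c,d))$ to the owner of $c$. The \emph{payoff} $U_o$ is the net total
of operator $o$ over all its identities. Transfers and payoffs may be negative.
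\end{definition}

The \emph{Shapley value}~\cite{shapley} of $c\in S_n$ is the mean of $p(W\cup\{c\})-p(W)$ when $W$ is
the set of changes before $c$ in a uniformly random order of $S_n$. The \emph{Banzhaf value} is the
same mean when $W$ is a uniformly random subset of $S_n\setminus\{c\}$.

\subsection{What a royalty should resist}

\begin{definition}[Refinement]\label{def:refine}
An operator \emph{refines} its change $c$ by replacing it with two \emph{pieces} $c_1,c_2$, in a
pairwise landscape that is otherwise the same, so that
\begin{equation}\label{eq:refine}
g(c_1)+g(c_2)+h(c_1,c_2)=g(c),\qquad h(c_1,d)+h(c_2,d)=h(c,d)
\end{equation}
for every other change $d$. Thus the two pieces together score as $c$ does. The refinement is
\emph{sign-preserving} if every $h(c_i,d)$ is zero or has the sign of $h(c,d)$. Otherwise it is
\emph{sign-changing}.
\end{definition}

\begin{definition}[Timing; refinement-proofness]\label{def:timing}
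Fix the changes of all other operators and their order, and let $o$ know them. A \emph{timing}
inserts the changes of $o$ into this sequence so that all steps, including those of the others, are
accepted. A rule is \emph{refinement-proof} on a class of refinements if, whenever $o$ has a timing
before refining, no timing after a refinement in the class pays $o$ more than its best timing before.
\end{definition}

\section{Theory I: only an even cut is safe}\label{sec:main}

\begin{theorem}[Zanolini and Le]\label{thm:main}
For a follower-financed royalty rule, taken over all pairwise landscapes and records, these three
conditions are equivalent.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] It is refinement-proof on sign-changing refinements.
\item[(ii)] No operator's payoff depends on the order of the steps.
\item[(iii)] $\varphi(h)=h/2$ for every $h\in\R$.
\end{enumerate}
When they hold, the rule is refinement-proof on all refinements, with any timing, and $U_o$ is
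$\lambda$ times the sum, over the changes $c$ of $o$, of
\[ v(c)=g(c)+\tfrac12\sum_{d\in S_n\setminus\{c\}}h(c,d). \]
This number is both the Shapley value and the Banzhaf value of $c$.
\end{theorem}

\noindent In words: the rule cuts each interaction $h$ into the shares $\varphi(h)$ and
$h-\varphi(h)$. If they are always equal, timing has nothing to choose. If they differ even once, an
operator can rewrite a zero interaction as $x$ and $-x$, take more than half of the first and at
least half of the second, and come out ahead. The full proof is in Appendix~\ref{app:main}.

\paragraph{One comparison replaces four.} The original proof first derives an operator's payoff under
a general royalty \cite[Lemma~6]{zl}. It expands the gains, sums them over the operator's steps, and
adds three kinds of royalty transfer. It then substitutes $\chi(h)=\varphi(h)-h/2$ and proves four
implications. For the main one, from (i) to (iii), it evaluates four timings of the pieces: two show
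that $\chi$ is even, a third that $\chi\le0$, and a fourth that $\chi\ge0$. A separate example gives
(iii) from (ii).

We follow a single term of the score, so no general payoff formula is needed. We let each piece take
its better side, so the substitution, the evenness step and the two opposite bounds all disappear.
What remains is that the larger of two numbers is at least their mean, and exceeds it if they differ.
The same example refutes (i) and (ii).

\section{Theory II: pieces that keep their signs}\label{sec:signs}

Alice's pieces had interactions that her original change lacked. One might hope that more royalties
are safe when such pieces cannot be made. None is.

\begin{proposition}[Sign-preserving refinements]\label{prop:signs}
If $\varphi(x)\ne x/2$, then on some pairwise landscape a sign-preserving refinement beats the best
timing of the unrefined change by $\lambda\,|2\varphi(x)-x|$. So Theorem~\ref{thm:main} also holds
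with ``sign-preserving'' in condition (i).
\end{proposition}

\noindent The acceptance test can hold a whole change on the side with the smaller share. A piece of
it is still free to choose (Appendix~\ref{app:signs}).

\section{Related work}\label{sec:related}

\paragraph{The theorem and its ingredients come from Zanolini and Le.} Theirs is the only earlier
proof we know~\cite{zl}. The two shares appear in their payoff formula, and the pieces with
interactions $x$ and $-x$ are their example. Our contribution is the way the example is used. Their
Corollary~8 treats sign-preserving refinements for the royalties $\alpha\max\{0,h\}$, and shows that
a piece can be accepted where the whole change cannot. Proposition~\ref{prop:signs} extends that
observation to every royalty other than $h/2$. The underlying pay per step is a market scoring
rule~\cite{hanson}, brought to contests by Abernethy and Frongillo~\cite{af}.

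\paragraph{Cut-and-choose is classical.} That the chooser secures at least half is the starting point
of fair division; see Steinhaus~\cite{steinhaus}. Here the thing divided may have negative value, and
the choice is made by the order of submission.

\paragraph{Half of each interaction is a known value.} Deng and Papadimitriou~\cite{dp} showed that,
in a game on a weighted graph, the Shapley value of a vertex is half the weight of its edges. Our
computation of the two values is the standard one, which \cite{zl} also uses. The identity
$v(c_1)+v(c_2)=v(c)$ is a case of the amalgamation property of the Banzhaf value~\cite{lehrer}. We
check both facts directly.

\section{Conclusion}

\paragraph{Why half.} The sponsor announces its cut before anyone submits, and the operator chooses
afterwards. Only an even cut makes that choice worthless.

\paragraph{Two limits.} First, we keep the hypotheses of the theorem: exact scores, pairwise
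interactions, changes that can be scored in any combination, and a known sequence of the others'
changes. Second, we claim no simplification of the other results of \cite{zl}. In particular, their
bound on declared credit (their Theorem~1) is already proved by subtracting one inequality from
another.

\section*{Use of generative AI}
This note, including its proofs, was written by an AI model.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All payments are proportional to $\lambda$, so take $\lambda=1$. A step is paid the terms of
\eqref{eq:score} that it brings into the score. So $g(c)$ goes to the owner of $c$. An interaction
$h$ goes to the owner of the later change, who passes on the royalty. Hence
\begin{equation}\label{eq:cut}
\text{the earlier change's owner gets }\varphi(h),\qquad
\text{the later change's owner gets }h-\varphi(h).
\end{equation}
If one step adds both changes, its operator gets all of $h$, so \eqref{eq:cut} holds with either
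change called the earlier.

\paragraph{An even cut.} Assume (iii). Both shares in \eqref{eq:cut} are $h/2$, so $U_o$ is the sum
of $v(c)$ over the changes of $o$. The order does not appear, which gives (ii). By
\eqref{eq:refine}, a refinement has $v(c_1)+v(c_2)=v(c)$ and leaves every other $v(d)$ as it was. So
no refinement, with any timing, alters $U_o$; this includes (i). Finally,
$p(W\cup\{c\})-p(W)=g(c)+\sum_{d\in W}h(c,d)$. For both the Shapley and the Banzhaf value, each
$d\ne c$ lies in $W$ with probability $\frac12$, so both equal $v(c)$.

\paragraph{An uneven cut.} Suppose $\varphi(x)\ne x/2$ for some $x$. Then $x\ne0$. Fix
$M>|x|+\delta$. Let $o$ own $c$ and another operator own $d$, with $g(c)=2M$, $g(d)=M$ and
$h(c,d)=0$. Both orders are accepted and pay $o$ exactly $2M$. Make the sign-changing refinement
\[ g(c_1)=g(c_2)=M,\qquad h(c_1,c_2)=0,\qquad h(c_1,d)=x,\qquad h(c_2,d)=-x. \]
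With one change per step, every gain is at least $M-|x|>\delta$, so every order is accepted. Put each
piece on a side of $d$ where \eqref{eq:cut} gives it the larger share. The two shares of $x$ differ,
so $c_1$ takes more than $x/2$. The piece $c_2$ takes at least $-x/2$. Therefore
\[ U_o>2M+\tfrac{x}{2}-\tfrac{x}{2}=2M, \]
and (i) fails. Moving $c_1$ to the other side of $d$ gives it the smaller share and lowers $U_o$, so
(ii) fails too. \qed

\section{Proof of Proposition~\ref{prop:signs}}\label{app:signs}

Take $\lambda=1$ and $M>|x|+\delta$. Other operators submit $d$ and $e$ in separate steps, with
$g(d)=M$ and $g(e)=4M$. The pieces of $o$ have $g(c_1)=M$ and $h(c_1,d)=x$, with $g(c_2)$ and
$h(c_2,e)$ set below. All other interactions among $c_1,c_2,d,e$ are zero. Define the unrefined
change $c$ by \eqref{eq:refine}. Each interaction of $c$ goes whole to one piece, so the refinement
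is sign-preserving.

\paragraph{The earlier share of $x$ is larger.} Let $d$ come before $e$, and set $g(c_2)=-2M$ and
$h(c_2,e)=3M$. Placed before $e$, the change $c$ gains $-M$ or $-M+x$ and is rejected. Its only
timing is $d,e,c$, with gains $M,\ 4M,\ 2M+x$. The pieces have the timing $c_1,d,e,c_2$, with gains
$M,\ M+x,\ 4M,\ M$.

\paragraph{The later share of $x$ is larger.} Let $e$ come before $d$, and set $g(c_2)=M$ and
$h(c_2,e)=-3M$. Placed after $e$, the change $c$ gains $-M$ or $-M+x$ and is rejected. Its only
timing is $c,e,d$, with gains $2M,\ M,\ M+x$. The pieces have the timing $c_2,e,d,c_1$, with gains
$M,\ M,\ M,\ M+x$.

\medskip\noindent In both cases $o$ keeps its total direct gain and its share of the interaction with
$e$. By \eqref{eq:cut}, it trades the smaller share of $x$ for the larger, and so gains
$|2\varphi(x)-x|>0$. Thus refinement-proofness on sign-preserving refinements implies (iii). The
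converse is part of Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{9}\small

\bibitem{af}
Jacob Abernethy and Rafael M. Frongillo.
A collaborative mechanism for crowdsourcing prediction problems.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{dp}
Xiaotie Deng and Christos H. Papadimitriou.
On the complexity of cooperative solution concepts.
\emph{Mathematics of Operations Research}, 19(2):257--266, 1994.

\bibitem{hanson}
Robin Hanson.
Combinatorial information market design.
\emph{Information Systems Frontiers}, 5(1):107--119, 2003.

\bibitem{lehrer}
Ehud Lehrer.
An axiomatization of the Banzhaf value.
\emph{International Journal of Game Theory}, 17(2):89--99, 1988.

\bibitem{shapley}
Lloyd S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games, Volume II}, pages 307--317. Princeton University
Press, 1953.

\bibitem{steinhaus}
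Hugo Steinhaus.
The problem of fair division.
\emph{Econometrica}, 16(1):101--104, 1948.

\bibitem{zl}
Luca Zanolini and Duc V. Le.
Who moved the frontier? Paying open frontier challenges with free identities.
arXiv:2611.14974, November 2026.

\end{thebibliography}
\end{document}
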